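# Fitting Generalized Linear Mixed Models without Adaptive Quadrature: Sharp Thresholds for Valid Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many quadrature points are needed for valid inference in a generalized linear mixed model when the points are not adapted to the responses. The data consist of $M$ groups of size about $m$, where $M$ grows as a power of $m$ greater than one. For canonical models with $p$ random effects, we prove that non-adaptive rules with positive weights need at least order $(m\log m)^{p/2}$ points. With fewer, the confidence level of likelihood ratio regions tends to zero. For the logistic random-intercept model we obtain sharp constants. Ordinary Gauss–Hermite quadrature passes from confidence level zero to fully efficient inference at $(\kappa/4)\log\max(m,\sqrt M)$ points, where $\kappa$ is the random-effect variance times the peak information in a group. When $M\le m^2$, the best non-adaptive rule needs $V\sqrt{\log m}/(2\pi)$ points, where $V$ is the mass of a group's Jeffreys prior, and spacing the points according to that prior attains this number.

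## 1 Introduction

The likelihood of a generalized linear mixed model (GLMM) contains one intractable integral for each group. The simplest remedy is to replace the random effects distribution by a discrete distribution chosen without reference to the responses. Ordinary Gauss–Hermite quadrature (GQ; Butler and Moffitt, 1982) does this, as does maximum simulated likelihood with Monte Carlo or quasi-Monte Carlo draws (Train, 2009). Conclusions drawn from GQ can change with the number of points (Lesaffre and Spiessens, 2001), especially for large groups and large random-effect variances (Rabe-Hesketh et al., 2002, 2005).

Stringer and Bilodeau (2022) proved that a fixed non-adaptive rule cannot approximate a group's likelihood as the group grows. They recommended adaptive quadrature (AQ) with $\lceil(3/2)\log_m M-2\rceil$ points, and Bilodeau et al. (2026) developed this theory further. In the other direction, Ogden (2017) and Griebel et al. (2019) gave sufficient conditions under which an approximate likelihood can be treated as exact. These results leave open how many non-adaptive points are necessary and sufficient for correct inference, and hence how much adaptation saves.

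We make two contributions. First, we prove a lower bound for non-adaptive rules in canonical GLMMs, allowing random slopes and non-Gaussian random effects (Theorem 1). Unless the points form a net of mesh about $1/\sqrt{\log m}$ in the Fisher metric of a group, likelihood ratio regions have confidence level tending to zero, whatever fixed critical value is used. The cost of not adapting is therefore at least of order $(m\log m)^{p/2}$, in a regime where the recommended number of adaptive points is bounded.

Second, for the logistic random-intercept model with covariates, we locate the threshold for GQ exactly (Theorem 2). We also construct rules that attain the order of the lower bound, and its constant when $M\le m^2$ (Theorem 3). The threshold for GQ is as follows.

> In a logistic random-intercept model with $M$ groups of size about $m$, GQ gives valid inference above, and not below,
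> $$k^*(M,m):=\frac{\kappa}{4}\log\max\big(m,\sqrt M\big)$$
> points. For groups of size $m$ with no within-group covariates, $\kappa=\sigma^2m/4$.

## 2 Preliminaries

### 2.1 Generalized Linear Mixed Models

Group $i\in[M]$ has $m_i$ observations and an independent random effect $U_i\in\mathbb R^p$ with density $g(\cdot\,;\sigma)$. Given $U_i$, the responses are independent with densities $\exp\{y_{ij}\eta_{ij}-b(\eta_{ij})\}$, where
$$\eta_{ij}=\eta^0_{ij}+v_{ij}^{\mathrm T}U_i,\qquad \eta^0_{ij}=v_{ij}^{\mathrm T}\mu+w_i^{\mathrm T}\gamma+x_{ij}^{\mathrm T}\beta .$$
The parameter is $\theta=(\mu,\gamma,\sigma,\beta)\in\Theta$. Define
$$S_i=\sum_jy_{ij}v_{ij},\qquad B_i(u)=\sum_jb(\eta^0_{ij}+v_{ij}^{\mathrm T}u),\qquad J_i(u)=\nabla^2B_i(u).$$
Thus $J_i$ is the group's Fisher information about its random effect, and its conditional likelihood is $f_i(y_i\mid u)=\exp\{\sum_jy_{ij}\eta^0_{ij}+S_i^{\mathrm T}u-B_i(u)\}$. The marginal likelihood is $\pi=\prod_i\pi_i$, where $\pi_i=\int f_i\,g\,\mathrm du$.

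Limits are taken as $m=\min_i m_i\to\infty$ with
$$\log M/\log m\to a\in(1,\infty).$$
The *logistic model* is the case $b(\eta)=\log(1+e^\eta)$, $p=1$, $v_{ij}=1$ and $U_i\sim N(0,\sigma^2)$. For it we put
$$\kappa_i(z)=\sigma^2J_i(\sigma z),\qquad \kappa=\max_i\max_z\kappa_i(z).$$

### 2.2 Non-Adaptive Quadrature

A *non-adaptive rule* assigns to each group a probability measure $Q_i$ on $N_i$ points, called nodes. It approximates the likelihood by
$$\widetilde\pi(y;\theta)=\prod_{i=1}^M\widetilde\pi_i,\qquad \widetilde\pi_i=\int f_i(y_i\mid u)\,Q_i(\mathrm du).\tag{1}$$
The nodes and weights may depend on anything except the responses and $\mu$. Simulation draws are covered by conditioning on them. We write $\bar N=M^{-1}\sum_iN_i$.

Let $\Phi$ be the standard normal law and $\phi$ its density. GQ with $k$ points is the $k$-point Gauss rule for $\Phi$, with its nodes multiplied by $\sigma$.

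### 2.3 Valid Inference

Let $\widehat\theta$ and $\widetilde\theta$ be global maximizers of $\pi$ and $\widetilde\pi$ over $\Theta$. Define
$$\mathrm{LR}(\theta)=2\log\frac{\widetilde\pi(y;\widetilde\theta)}{\widetilde\pi(y;\theta)},\qquad \mathrm{Wald}(\theta)=-(\widetilde\theta-\theta)^{\mathrm T}\,\partial_\theta^2\log\widetilde\pi(y;\widetilde\theta)\,(\widetilde\theta-\theta).$$
Within-group coefficients are estimated $\sqrt m$ times more precisely than the other parameters (Jiang et al., 2022), so we use the norm $\|\theta\|^2=|\mu|^2+|\gamma|^2+|\sigma|^2+m|\beta|^2$. Neighbourhoods below are Euclidean and do not depend on $m$.

A rule is **valid** at $\theta^*$ if, for every sequence of true values $\theta$ in some neighbourhood of $\theta^*$, we have $\sqrt M\|\widetilde\theta-\widehat\theta\|\to0$ in probability, and both $\mathrm{LR}(\theta)$ and $\mathrm{Wald}(\theta)$ converge in law to $\chi^2_{\dim\theta}$.

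A rule **collapses** at $\theta^*$ if, for every neighbourhood $\mathcal O$ of $\theta^*$ and every $q<\infty$,
$$\inf_{\theta\in\mathcal O}P_\theta\{\mathrm{LR}(\theta)\le q\}\to0 .$$

The assumptions are collected in Appendix A. In the theorems, $J_i$ and $\kappa$ are evaluated at $\theta^*$.

## 3 Theoretical Guarantees

### 3.1 A Lower Bound for Every Non-Adaptive Rule

Let $r_p^2$ be the first Dirichlet eigenvalue of the Laplacian on a ball of diameter one in $\mathbb R^p$, so that $r_1=\pi$. Let $\Omega_p$ be the volume of the unit ball. Call $u$ *$\varepsilon$-uncovered* in group $i$ if every node $u'$ of $Q_i$ satisfies
$$|J_i(u)^{1/2}(u'-u)|>(1+\varepsilon)\,r_p/\sqrt{\log m}.$$
Put $V_K=M^{-1}\sum_i\int_{|u|\le K}\sqrt{\det J_i(u)}\,\mathrm du$, which is of order $m^{p/2}$.

**Theorem 1.** *Under Assumptions 1 and 2, a non-adaptive rule collapses at $\theta^*$ if either of the following holds for some fixed $\varepsilon,K>0$.*

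*(a) The volume of the $\varepsilon$-uncovered points in $\{|u|\le K\}$, averaged over groups, is bounded away from zero.*

*(b) $\bar N\le(1-\varepsilon)\,V_K(\log m)^{p/2}/(\Omega_pr_p^p)$.*

**Remark 1.** The power $m^{p/2}$ cannot be improved in general. For binary responses and Gaussian random effects with uniformly non-degenerate covariance, there is a lattice rule with $O(m^{p/2}\log^pm)$ nodes whose likelihood ratio statistic at the true value exceeds the exact one by at most $o_p(1)$. This is proved at the end of Appendix B.1. ◁

**Remark 2.** In the Poisson random-intercept model, $J_i(u)$ is of order $me^u$. Taking $K$ large shows that every rule with $O(\sqrt{m\log m})$ nodes collapses. ◁

### 3.2 The Threshold for Gauss–Hermite Quadrature

**Theorem 2.** *Consider GQ with $k$ points in the logistic model under Assumptions 1, 3 and 4, and fix $\varepsilon>0$.*

*(a) If $k\ge(1+\varepsilon)k^*(M,m)$, then GQ is valid at $\theta^*$.*

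*(b) If $k\le(1-\varepsilon)k^*(M,m)$, then GQ collapses at $\theta^*$.*

*(c) If $4k/(\kappa\log m)\to\lambda\in(1,a/2)$, then every neighbourhood of $\theta^*$ contains a sequence of true values along which $\sqrt M\|\widetilde\theta-\theta\|$, $\mathrm{LR}(\theta)$ and $\mathrm{Wald}(\theta)$ all tend to infinity in probability.*

*(d) If $4k/(\kappa\log m)\to\lambda\in(0,a)$, then $\log\{\widetilde\pi(y;\theta^*)/\pi(y;\theta^*)\}=-m^{a-\lambda+o_p(1)}$ under $\theta^*$.*

The two terms in $k^*$ have different causes. The relative error in a group's likelihood is a rapid oscillation of amplitude about $A=e^{-2k/\kappa}$. Up to factors $m^{o(1)}$, it adds $mA^2$ to the variance of the group's score. Because each $\widetilde\pi_i$ is itself a probability mass function, the first-order error averages out and the bias is only $A^2$. Validity needs $mA^2\to0$ and $\sqrt MA^2\to0$.

**Remark 3.** When $\max(1,a/2)<\lambda<a$, parts (a) and (d) both apply. The ratio $\widetilde\pi/\pi$ then tends to zero, and inference is nevertheless fully efficient. ◁

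### 3.3 Selecting the Points

GQ needs order $m\log m$ points, whereas Theorem 1 asks for only $\sqrt{m\log m}$. A mapped trapezoidal rule closes this gap. Given a bounded increasing function $\alpha_i$ whose limits at $\pm\infty$ are not in $2\pi\mathbb Z$, use
$$\text{nodes }\sigma z_l\text{ with }\alpha_i(z_l)\in2\pi\mathbb Z,\qquad\text{and weights proportional to }\phi(z_l)/\alpha_i'(z_l).\tag{2}$$
Let $V=V_\infty$, which is finite in the logistic model, and put $N^*=V\sqrt{\log m}/(2\pi)$.

**Theorem 3.** *Consider the logistic model under Assumptions 1 and 3, and fix $\varepsilon>0$.*

*(a) Every non-adaptive rule satisfying Assumption 2 with $\bar N\le(1-\varepsilon)N^*$ collapses at $\theta^*$.*

*(b) For $\lambda>\max(1,a/2)$ and $\tau>0$, rule (2) with*
$$\alpha_i'(z)=\sqrt{\lambda\log m}\,\Big\{\sqrt{\kappa_i(z;\theta^*)}+\frac{\tau\sqrt m}{1+z^2}\Big\}$$
*is valid at $\theta^*$. For suitable $\lambda$ and $\tau$ it has $\bar N\le(1+\varepsilon)\sqrt{\max(1,a/2)}\,N^*$ for all large $m$.*

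*(c) Let $N=\lceil C\sqrt{m\log M}\rceil$ with $C$ a sufficiently large constant. The rule with $z_l=-\cot\{\pi(l-\frac12)/N\}$, $l\in[N]$, and weights proportional to $(1+z_l^2)\phi(z_l)$ is valid at every interior point of $\Theta$.*

For $a\le2$, the optimal number of non-adaptive points is thus asymptotic to $N^*$. With equal groups and no within-group covariates, $V=\pi\sqrt m$ and $N^*=\frac12\sqrt{m\log m}$, whatever the value of $\sigma$. Rule (b) is tuned to a neighbourhood of $\theta^*$. Rule (c) needs only $\Theta$ and the bounds on the design.

## 4 Comparison to Previous Results and Recommendations

Theorem 1 of Stringer and Bilodeau (2022) concerns the value of the likelihood under a fixed rule. Our lower bound lets the rule grow and concerns the resulting inferences. Remark 3 shows that accuracy of the full likelihood and validity of inference are different requirements.

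Ogden (2017) and Griebel et al. (2019) require the error in the score to be uniformly small. Checking such a condition group by group, using Lemma 1 below, leads to $4k/(\kappa\log m)>a+1$. This is more than twice the true threshold. For random draws with fixed group size, it is known that the bias of simulated likelihood is quadratic in the simulation error (Lee, 1995). Lemma 2 gives a counterpart for deterministic rules and growing groups.

The formula for $k^*$ agrees with the dependence on group size and variance reported by Rabe-Hesketh et al. (2002, 2005). It is governed by the most informative groups, whereas the recommendation for AQ is governed by the smallest. For $M=2000$, $m=100$, $\sigma^2=4$ and no within-group covariates, the leading-order values are $k^*\approx115$ and $N^*\approx11$.

The closest earlier lower bound is that of Ma et al. (2024). They determine, up to constants, how many atoms are needed to approximate a one-dimensional Gaussian location mixture to a prescribed accuracy. Theorem 1 assumes no accuracy of approximation, and most of its proof derives a local form of accuracy from coverage alone.

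Several tools are classical. The test function in Step 4 of Appendix B.1 follows the covering-radius method of Yudin (1996). Contour formulas for quadrature error are treated by Barrett (1961), Trefethen and Weideman (2014) and Wang and Zhang (2023). Localization by Hellinger distance follows Wong and Shen (1995).

## 5 Discussion

We have (a) bounded from below the cost of non-adaptive quadrature in canonical GLMMs, (b) found the exact threshold for GQ in the logistic model, and (c) constructed non-adaptive rules that need about the square root of the number of points GQ needs.

The sharp upper bounds are proved only for the logistic random-intercept model. For $a>2$, the constants in Theorem 3 differ by a factor $\sqrt{a/2}$. Outside the range of Theorem 2(c), the negative results concern likelihood ratio regions and make no claim about Wald intervals. Rules with negative weights, or with nodes or weights that depend on $\mu$, are not covered. All results are asymptotic in $m$, and we have not studied their accuracy for small groups.

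## A Assumptions

**Assumption 1.** We have $m\le m_i\le Cm$ and $\log M/\log m\to a\in(1,\infty)$. The covariates are non-random, bounded and of fixed dimension, and $m^{-1}\sum_jv_{ij}v_{ij}^{\mathrm T}\succeq cI$ for all $i$. The cumulant function $b$ is finite on $\mathbb R$, with $b''>0$. The set $\Theta$ is compact and convex, and $\theta^*$ is an interior point.

**Assumption 2.** The density $g(\cdot\,;\sigma^*)$ is positive and continuous, with finite Fisher information for location. For some fixed $K_0$, at $\theta^*$ all but $o(M)$ groups have $Q_i(|u|\le K_0)\ge1/2$.

**Assumption 3.** We have $\sigma>0$ on $\Theta$. The matrices $M^{-1}\sum_i(1,w_i^{\mathrm T})^{\mathrm T}(1,w_i^{\mathrm T})$ and $m^{-1}\sum_j(x_{ij}-\bar x_i)(x_{ij}-\bar x_i)^{\mathrm T}$, $i\in[M]$, have eigenvalues at least $c$. Either kind of covariate may be absent.

**Assumption 4.** For each $\varepsilon>0$, the fraction of groups with $\max_z\kappa_i(z)\ge(1-\varepsilon)\kappa$ at $\theta^*$ is bounded away from zero.

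Assumption 4 holds, for example, when finitely many within-group designs each occur in a positive fraction of groups. It is not needed for Theorem 2(a).

## B Proofs

Constants $c,C>0$ may change between lines. A quantity is *negligible* if it is $O(m^{-D})$ for every $D$. Bounds are uniform over groups, and we usually drop the index $i$.

### B.1 Proof of Theorem 1

All quantities are evaluated at $\theta^*$. On each fixed ball, $J$ has eigenvalues of order $m$ and the third derivatives of $B$ are $O(m)$. In particular $\nabla B/m$ is bi-Lipschitz there. Write $u_s=(\nabla B)^{-1}(s)$.

For $u_s$ in a fixed ball and $0<\tau'<1/(2p+6)$,
$$P(|S-s|\le m^{1/2-\tau'})\ge cm^{-p/2-p\tau'}.\tag{3}$$
Indeed, $P(|U-u_s|\le m^{-1/2})\ge cm^{-p/2}$. Given such a $U$, apply Lindeberg replacement to a smooth bump function of $(S-s)/\sqrt m$ with radius $m^{-\tau'}$. Its Gaussian expectation is at least $cm^{-p\tau'}$, and the replacement error is $O(m^{3\tau'-1/2})$.

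In the measure $\sqrt{\det J}\,\mathrm du$, one node covers at most $(1+\varepsilon'+o(1))^p\,\Omega_pr_p^p(\log m)^{-p/2}$ at tolerance $\varepsilon'$. Hence (b) implies (a) with a smaller $\varepsilon$, and it suffices to treat (a).

Suppose the rule does not collapse. Along a subsequence, $P_\theta\{\mathrm{LR}(\theta)\le q\}\ge c_0>0$ throughout a neighbourhood of $\theta^*$. Fix $\tau\in(0,1/8)$, on which constants may depend, and put
$$\tau'=\tau/(p+3),\qquad W^2=(1-8\tau)\log m.$$
We show the following for all but $(\tau+o(1))M$ groups: outside a set of volume $o(1)$, every $u$ with $|u|\le K$ has a node $u'$ satisfying
$$|J(u)^{1/2}(u'-u)|\le(1+\tau+o(1))\,r_p/W.\tag{4}$$
For small $\tau$ this contradicts (a).

**Step 1: coverage constrains the increments of the likelihood.** Up to a term free of $d$, a group's approximate log-likelihood at $\mu^*+d$ is $\ell(S,d)$, where
$$\ell(s,d)=\log\int\exp\{s^{\mathrm T}(u+d)-B(u+d)\}\,Q(\mathrm du).$$
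For a coordinate vector $e_l$ and a large integer $L$, consider the $L$ parameters given by $d=jL^{-2}M^{-1/2}e_l$, $j\in[L]$. By Assumption 2, their laws are within $C/L$ of $P_{\theta^*}$ in total variation. Each therefore lies in $\{\theta:\mathrm{LR}(\theta)\le q\}$ with $P_{\theta^*}$-probability at least $c_0/2$.

If $Lc_0\ge4$, Bonferroni's inequality gives two of them, $d_l$ and $d_l+\delta_le_l$, that lie in this set together with probability at least $L^{-2}$. Here $\delta_l\asymp M^{-1/2}$. With $\Delta_{il}(s)=\ell_i(s,d_l+\delta_le_l)-\ell_i(s,d_l)$, we obtain
$$P\Big(\Big|\sum_i\Delta_{il}(S_i)\Big|\le q\Big)\ge L^{-2}.$$

The inequality of Esseen (1968) states that, for independent $X_i$ with independent copies $X_i'$,
$$\sup_xP\Big(\Big|\sum_iX_i-x\Big|\le q\Big)\le C_q\Big[\sum_iE\min\{(X_i-X_i')^2,1\}\Big]^{-1/2}.$$
So all but $\tau M$ groups have a non-random vector $n\in\mathbb R^p$, depending on the group, with
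$$E\min\{(\Delta_l(S)-\delta_ln_l)^2,1\}\le C/M\qquad\text{for every }l.$$
Fix such a group with $Q(|u|\le K_0)\ge1/2$. Call $s$ *flat* if $|\Delta_l(s)/\delta_l-n_l|\le m^\tau$ for every $l$. By Markov's inequality,
$$P(S\text{ is not flat})\le Cm^{-2\tau}.\tag{5}$$

**Step 2: most centres are regular.** Let $\mathcal S=\nabla B(\{|u|\le K+K_0+1\})$. For $s$ within distance $cm$ of $\mathcal S$, the point $u_s$ exists and is bounded, and convexity gives
$$H_s(u):=B(u)-B(u_s)-s^{\mathrm T}(u-u_s)\ge cm\min(|u-u_s|^2,|u-u_s|).\tag{6}$$
Also $H_s(u)\le Cm|u-u_s|^2$ for bounded $u$. Deleting the nodes outside a large fixed ball therefore changes $\ell(s,d)$ by $O(e^{-m})$ for these $s$ and $|d|\le1$. We delete them.

Let $\Pi_s(\mathrm du)\propto e^{s^{\mathrm T}u-B(u)}Q(\mathrm du)$. The function $\Lambda(s)=\ell(s,0)$ is convex, and its gradient, the mean of $\Pi_s$, is bounded. Put $R_0=\sqrt m\log^3m$. Call $s_0\in\mathcal S$ *regular* if:

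1. $\Lambda(s_0+R_0e_l)+\Lambda(s_0-R_0e_l)-2\Lambda(s_0)\le\log^7m$ for every $l$;
2. every ball of radius $m^{1/2-\tau'}$ centred within $R_0$ of $s_0$ contains a flat point.

The irregular points have volume $o(m^p)$. For condition 1, the second difference is non-negative and has integral $O(R_0^2)$ along each line parallel to $e_l$. Its integral over $\mathcal S$ is thus $O(m^p\log^6m)$, and Markov's inequality applies.

For condition 2, take a maximal disjoint family of offending balls. By (3) and (5) it has at most $Cm^{p/2+p\tau'-2\tau}$ members. Every point violating condition 2 is within $2R_0$ of one of their centres. These points have volume at most $m^{p+p\tau'-2\tau+o(1)}=o(m^p)$.

**Step 3: at a regular centre the moment generating function is nearly Gaussian.** Fix a regular $s_0$. Put $\bar u=\nabla\Lambda(s_0)$ and $J=J(\bar u)$, and use the coordinates
$$v=J^{1/2}(u-\bar u),\qquad s=s_0+J^{1/2}x.$$
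Condition 1 and Jensen's inequality give $\int e^{\pm R_0(u-\bar u)_l}\,\mathrm d\Pi_{s_0}\le e^{\log^7m}$. Hence
$$\Pi_{s_0}(|v|>t)\le e^{-ct\log^3m}\qquad\text{for }t\ge\log^5m.\tag{7}$$
Let $\nu$ be the law of $v$ under $\Pi_{s_0}$, conditioned on $|v|\le\log^5m$, and define
$$R(x)=\log\int e^{x^{\mathrm T}v}\,\mathrm d\nu-|x|^2/2.$$
Then $R(0)=0$ and $\nabla R(0)$ is negligible. Derivatives of $R$ of any fixed order at least two are at most $m^{o(1)}$, since they are given by cumulants of tilts of $\nu$.

Let $|x|\le3\log^2m$, $|d|\le CM^{-1/2}$ and $h=J^{1/2}d$. Since $a>1$, we have $|h|\le m^{-c}$. For $|v|\le\log^5m$, Taylor expansion gives
$$s^{\mathrm T}d-B(u+d)+B(u)=d^{\mathrm T}\{s_0-\nabla B(\bar u)\}+h^{\mathrm T}(x-v)-|h|^2/2+O(M^{-1/2}\log^{10}m).$$
At the other nodes, the left side differs from $d^{\mathrm T}\{s_0-\nabla B(\bar u)\}$ by $O(|v|)$, so by (7) they contribute negligibly. Exponentiating and integrating against $\Pi_s\propto e^{x^{\mathrm T}v}\Pi_{s_0}$ yields
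$$\ell(s,d)-\ell(s,0)=d^{\mathrm T}\{s_0-\nabla B(\bar u)\}+R(x-h)-R(x)+O(M^{-1/2}\log^{10}m).$$

Put $\zeta=s_0-n-\nabla B(\bar u)$, $h_l=\delta_lJ^{1/2}e_l$ and
$$G_l(x)=\zeta_l+\{R(x-h_l)-R(x)\}/\delta_l.$$
Then $G_l(x-J^{1/2}d_l)=O(m^\tau)$ whenever $s$ is flat. By condition 2, $G_l=O(m^\tau)$ on a net of mesh $Cm^{-\tau'}$.

We extend this bound off the net. The derivatives of $G_l$ are at most $m^{1/2+o(1)}$. On a ball of radius $m^{-\tau'/2}$, it is therefore within $1$ of its Taylor polynomial of degree $\lceil2/\tau'\rceil$. A polynomial of fixed degree on a ball is bounded by twice its maximum modulus over a net of relative mesh $o(1)$. So $G_l=O(m^\tau)$ throughout $|x|\le2\log^2m$.

Next let $|x|\le\log^2m$ and $\varphi(t)=R(x-th_l)$, and let $\mathsf D$ be the unit forward difference. Newton's formula gives
$$\varphi'(0)=\sum_{j=1}^D\frac{(-1)^{j-1}}{j}\mathsf D^j\varphi(0)+O(m^{o(1)}|h_l|^{D+1}).$$
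The first difference is $-\delta_l\zeta_l+O(\delta_lm^\tau)$, and the higher differences are $O(\delta_lm^\tau)$. For a large fixed $D$, we obtain $J^{1/2}\nabla R(x)=\zeta+O(m^\tau)$. Setting $x=0$ bounds $\zeta$, and integration then bounds $R$:
$$\zeta=O(m^\tau),\qquad \sup_{|x|\le\log^2m}|R(x)|=O(m^{2\tau-1/2}).\tag{8}$$

**Step 4: there is a node near $\bar u$.** Let $\phi_p$ be the standard normal density on $\mathbb R^p$. Let $\nu'$ be $\nu/\phi_p$ restricted to $|v|\le2\log m$, and put
$$\Psi(x)=(\phi_p*\nu')(x)=e^{-|x|^2/2}\int_{|v|\le2\log m}e^{x^{\mathrm T}v}\,\mathrm d\nu.$$
By (8) and a Chernoff bound in each coordinate, $\Psi=1+O(m^{2\tau-1/2})$ for $|x|\le\log m$. Also $\Psi\le2$ everywhere, by (8) for $|x|\le\log^2m$ and directly for larger $x$.

The function $F_\xi(v)=\exp(\mathrm i\xi^{\mathrm T}v-\tau|v|^2/2)$ equals $T_\xi*\phi_p$, where
$$T_\xi(x)=(1-\tau)^{-p/2}\exp\Big\{\frac{|\xi|^2/2+\mathrm i\xi^{\mathrm T}x-\tau|x|^2/2}{1-\tau}\Big\}.$$
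For $|\xi|\le W$ we have $\int|T_\xi|\le Cm^{1/2-3\tau}$, and the part of this integral over $|x|>\log m$ is negligible. Therefore
$$\int F_\xi\,\mathrm d\nu'=\int T_\xi\Psi\,\mathrm dx=\int F_\xi\,\mathrm dv+O(m^{-\tau}).\tag{9}$$

Let $r=(1+\tau)r_p$. By the variational definition of $r_p$ and Plancherel's theorem, there is a real Schwartz function $\psi_0$ with Fourier transform supported in $|\xi|\le1/2$ and $\int|v|^2\psi_0^2<r^2\int\psi_0^2$. The function $Y(v)=(r^2-|v|^2)\psi_0(v)^2$ has positive integral, has Fourier transform supported in the unit ball, and is non-positive for $|v|\ge r$. Integrating (9) against the Fourier transform of $Y(W\cdot)$ gives
$$\int Y(Wv)e^{-\tau|v|^2/2}\,\mathrm d\nu'=W^{-p}\Big(\int Y+o(1)\Big)>0.$$
Hence some node has $|v|<r/W$.

**Step 5: the shift $n$ is small.** Some ball of radius $m^{-1/2}$, with centre $|u_1|\le K_0$, has $Q$-mass at least $cm^{-p/2}$. By Step 2 there is a regular $s_0$ with $u_{s_0}=u_1+o(1)$. Then $H_{s_0}=o(m)$ on that ball, and (6) gives $\bar u=u_{s_0}+o(1)$. The bound on $\zeta$ in (8) now gives $n=o(m)$.

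Consequently, for $|u|\le K$ outside a set of volume $o(1)$, the point $s_0=\nabla B(u)+n$ is in $\mathcal S$ and is regular. For it, (8) gives $\bar u=u+O(m^{\tau-1})$, and Step 4 gives (4). □

*Proof of Remark 1.* Use the lattice $h\mathbb Z^p$ with weights $h^pg$, where $h=c_1(m\log m)^{-1/2}$. Since $b''$ is bounded in a complex strip, shifting $u$ by $\mathrm it$ with $|t|\le c$ multiplies $|f_ig|$ by at most $e^{Cm|t|^2}$. The Fourier transform of $f_ig/\pi_i$ is therefore at most $\exp\{-c\min(|\xi|^2/m,|\xi|)\}$ in modulus. For small $c_1$, Poisson summation gives relative error at most $M^{-2}$ for all $y_i$ and $\theta$.

Now delete the nodes with $|u|>C\sqrt{\log m}$, whose total weight is at most $M^{-2}$. This can only decrease $\widetilde\pi_i$. At the true value, the expected decrease in $\widetilde\pi_i/\pi_i$ is the deleted weight. Normalization changes the weights by a factor $1+O(M^{-2})$. Summing over groups proves the claim. □

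### B.2 Quadrature Error in the Logistic Model

From now on $U=\sigma Z$, and $Q$ is a probability measure on the $z$ scale that does not depend on $\theta$. We write $X\lesssim Y$ for $|X|\le m^{o(1)}Y$, uniformly in the parameters under consideration. Put $\rho=(\log m)^{2/3}$, so that $e^{C\rho}=m^{o(1)}$ and $e^{-c\rho^2}$ is negligible.

Call $Q$ *admissible* with frequency $\omega(x)\ge\sqrt m/(1+x^2)$ if $\int e^{z^2/4}\mathrm dQ\le m^2$ and
$$|(Q-\Phi)F|\le C\sum_\pm\int_{|x|\le\log m}\frac{|F(x\pm\mathrm it)|\,\phi(x)}{e^{t\omega(x)}-1}\,\mathrm dx+e^{-c\log^2m}\sup|F|\tag{10}$$
for every $t\in[m^{-1/2},m^{-2/5}]$ and every $F$ that is holomorphic and bounded on $|\operatorname{Im}z|\le t$. It has *resolution* $\lambda$ at $\theta$ if $\omega(x)^2\ge\lambda\kappa_i(x)\log m$ for all real $x$. We then put $A=m^{-\lambda/2}$. The bounds below are uniform for $\lambda$ in compact subsets of $(0,\infty)$.

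We record three elementary facts.

*Crude bounds.* For admissible $Q$, the function $\log\widetilde\pi_i$ and its derivatives up to order three are bounded by $m^C$ for all $y_i$ and $\theta$. Indeed, Jensen's inequality gives $\widetilde\pi_i\ge e^{-m^C}$. The moment condition on $Q$ then bounds every posterior moment of $z$ by a power of $m$. The same holds for $\pi_i$, since $\Phi$ is admissible.

*Central values.* Call a real $s$ *central* if $\min(s,m_i-s)\ge me^{-\rho}$. The solution $\hat z$ of $B'(\sigma\hat z)=s$ then has $|\hat z|\le C\rho$. For small $c$, consider the event
$$\mathcal G=\{|Z|\le c\rho,\ |S-B'(\sigma Z)|\le\rho\sqrt m\}.$$
On $\mathcal G$, all points within $1$ of $S$ are central and $\hat z-Z\lesssim m^{-1/2}$. By Hoeffding's inequality, $\mathcal G^c$ has negligible probability whether $Z\sim\Phi$ or $Z\sim Q$. In the expectations below, non-central data contribute at most $m^C$ times their probability under $\pi_i+\widetilde\pi_i$, and so can be ignored.

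*Saddle point bounds.* In a fixed strip about the real axis, $b'$ is bounded and $|b^{(j)}(u)|\le C_je^{-|\operatorname{Re}u|}$ for $j\ge2$. On the real axis, $b''(u)\asymp e^{-|u|}$ and $|b'''|\le b''$. For real $|z_0|\le C\rho$ we thus have $\kappa_i(z_0)=m^{1+o(1)}$. Put $H(z)=B(\sigma z)-B(\sigma z_0)-\sigma B'(\sigma z_0)(z-z_0)$. For $|\operatorname{Im}z|\le m^{-0.39}$,
$$\begin{aligned}H(z)&=\kappa_i(z_0)(z-z_0)^2/2+o(1)&&\text{if }|\operatorname{Re}z-z_0|\le m^{-0.35},\\ \operatorname{Re}H(z)&\ge m^{0.64}\,|\operatorname{Re}z-z_0|&&\text{otherwise.}\end{aligned}\tag{11}$$
The first line is Taylor's theorem. The second follows from convexity on the real axis, because leaving the axis lowers $\operatorname{Re}H$ by at most $Cm^{0.22}$.

The relative error $\mathcal E=\widetilde\pi_i/\pi_i-1$ depends on the data only through $S$, and its formula defines it for all real $s$. If $\partial$ is differentiation in a coordinate of $(\mu,\gamma,\sigma)$, put $\iota(z)=\partial(\eta^0_{ij}+\sigma z)$. This equals $1$, a coordinate of $w_i$, or $z$.

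**Lemma 1.** *Suppose $Q$ is admissible with resolution $\lambda$ at $\theta$. For central $s$ and derivatives of fixed order,*
$$\partial_\theta^{\,\mathbf n}\partial_s^{\,j}\mathcal E\lesssim A\,m^{(|\mathbf n|-j)/2}.$$
*For a coordinate of $(\mu,\gamma,\sigma)$, on $\mathcal G$ we also have $\partial\mathcal E+\iota(Z)J(\sigma Z)\,\partial_s\mathcal E\lesssim A$.*

*Proof.* Freeze $z_0=\hat z$ at the given $(s,\theta)$. Call a holomorphic function $P$ *tame* if $P(z)\lesssim(1+\sqrt m|z-z_0|)^C$ on the strip. Apply (10) to $Pe^{-H}$ with $t=\{\lambda\log m/\kappa_i(z_0)\}^{1/2}$. In the first region of (11),
$$|e^{-H(x\pm\mathrm it)}|\le2m^{\lambda/2}e^{-\kappa_i(z_0)(x-z_0)^2/2},\qquad t\omega(x)\ge\lambda\log m-o(1).$$
All remaining terms are negligible relative to $\Phi(e^{-H})\sim\phi(z_0)\{2\pi/\kappa_i(z_0)\}^{1/2}$. Thus
$$(Q-\Phi)(Pe^{-H})\lesssim A\,\Phi(e^{-H}),\qquad \Phi(Pe^{-H})\lesssim\Phi(e^{-H}).\tag{12}$$

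Now $\mathcal E=(Q-\Phi)(e^\chi)/\Phi(e^\chi)$, where $\chi=s\sigma(z-z_0)-B(\sigma z)+B(\sigma z_0)$ equals $-H$ at the given point. Each derivative $\partial_\theta^{\mathbf n}\partial_s^j\chi$ is $m^{(|\mathbf n|-j)/2}$ times a tame function. The quotient rule and (12) give the first claim.

At the given point, $\partial_s\chi=\sigma(z-z_0)$ and $\partial\chi=-\iota(z)\{B'(\sigma z)-B'(\sigma z_0)\}$. On $\mathcal G$, Taylor expansion shows that $\partial\chi+\iota(Z)J(\sigma Z)\partial_s\chi$ is tame. The second claim follows in the same way. □

Let $\nabla$ now denote differentiation in the scaled coordinates $\vartheta=(\mu,\gamma,\sigma,\sqrt m\beta)$. Put $r=\log(1+\mathcal E)$ and $\psi=\mathcal E-r\ge0$.

**Lemma 2.** *Under the hypotheses of Lemma 1, with expectations under $\theta$:*

*(i) for $j=0,1,2$ and each fixed $n$, $(E|\nabla^jr|^n)^{1/n}\lesssim Am^{j/2}$, and $-Er=E\psi\lesssim A^2$;*

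*(ii) $E[\mathcal E\,\nabla\log\pi_i]$ is negligible;*

*(iii) $E\nabla r\lesssim A^2$ and $E\nabla^2r\lesssim A\sqrt m+A^2m$.*

*Proof.* We use Lemma 3(i) below, which concerns only the exact model. Part (i) follows from Lemma 1 and the identity $E_\theta\,\mathcal E(\theta)=0$.

(ii) Let $\partial$ be any coordinate derivative. The expectation equals $(Q-\Phi)h$, where
$$h(z)=\sum_yf(y\mid\sigma z)\,\partial\log\pi_i(y).$$
Take $t=m^{-1/2}\log^3m$ in (10). Then $\phi(x)/(e^{t\omega(x)}-1)$ is negligible, both for $|x|\le\rho$ and for $\rho<|x|\le\log m$. It suffices to show that $|h|\le m^C$ on this strip. With $x=\operatorname{Re}z$,
$$|f(y\mid\sigma z)|\le f(y\mid\sigma x)\exp(Ce^{-\sigma|x|}\log^6m),\tag{13}$$
which settles the case $|x|>\rho$.

Let $|x|\le\rho$ and $s_0=B'(\sigma x)$. Write $\partial\log\pi_i=\sum_jy_j\partial\eta^0_j+\varphi(S)$, where
$$\varphi=\partial L/L,\qquad L(s)=\int e^{s\sigma\zeta-B(\sigma\zeta)}\phi(\zeta)\,\mathrm d\zeta.$$
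The sum contributes $\sum_jb'(\eta_j^0+\sigma z)\partial\eta_j^0=O(m)$ to $h$.

For complex $s$ with $|s-s_0|\le m^{0.6}$, move the contour in $L$ to the horizontal line through $x+\sigma(s-s_0)/\kappa_i(x)$. By (11), the integrand is a non-zero constant times a real Gaussian, up to a factor $1+o(1)$ and negligible tails. So $L(s)\ne0$ and $|\varphi(s)|\le m^2$ on this disc.

Let $P$ be the Taylor polynomial of $\varphi$ at $s_0$ of degree $D=\lceil\log^6m\rceil$. Its $j$th coefficient is at most $m^{2-0.6j}$. For $|S-s_0|\le m^{0.55}$ we have $|\varphi-P|\le m^{2-0.05D}$. The other values of $S$ have probability at most $2e^{-cm^{0.1}}$ given $Z=x$, and there $|\varphi-P|\le m^{C+D}$. By (13), $\varphi-P$ contributes $o(1)$ to $h$.

Finally, for complex $w$ with $|w|=m^{-0.55}$,
$$\sum_yf(y\mid\sigma z)e^{w(S-s_0)}=\exp\{B(\sigma z+w)-B(\sigma z)-ws_0\}=1+o(1).$$
Cauchy's estimate gives $|\sum_yf(y\mid\sigma z)(S-s_0)^j|\le2(Dm^{0.55})^j$ for $j\le D$. Thus $P$ contributes $O(m^2)$.

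(iii) We have $\nabla r=\nabla\mathcal E-\mathcal E\nabla r$. Differentiating $E_\theta\mathcal E(\theta)=0$ gives $E\nabla\mathcal E=-E[\mathcal E\nabla\log\pi_i]$, which is negligible. In the scaled $\beta$ coordinates, Lemma 1 already gives $\mathcal E\nabla r\lesssim A^2$.

For another coordinate, let $F(s)$ equal $\psi$ at central $s$ and zero elsewhere. On the central interval, $F\lesssim A^2$ and $F''\lesssim A^2/m$. By Lemma 1, on $\mathcal G$,
$$\mathcal E\,\partial r+\iota(Z)J(\sigma Z)F'(S)\lesssim A^2.$$
Stein's identity for a sum of independent Bernoulli variables reads
$$E[\{S-B'(\sigma Z)\}F(S)\mid Z]=\sum_jb''(\eta_j)\,E[F(S-y_j+1)-F(S-y_j)\mid Z].$$
For $|Z|\le c\rho$, the right side is within $m^{o(1)}A^2$ of $J(\sigma Z)E[F'(S)\mid Z]$. Multiply by $\iota(Z)$, average, and use Fisher's identity $\partial\log\pi_i=E[\iota(Z)\{S-B'(\sigma Z)\}\mid y]$. This gives
$$E[\mathcal E\,\partial r]+E[F\,\partial\log\pi_i]\lesssim A^2.$$
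The second term is itself $\lesssim A^2$, which proves the first bound.

For the second bound, use $\nabla^2r=\nabla^2\mathcal E-\mathcal E\nabla^2r-\nabla\mathcal E\nabla r^{\mathrm T}$. The last two terms have expectation $\lesssim A^2m$. Differentiating $E_\theta\mathcal E(\theta)=0$ twice expresses $E\nabla^2\mathcal E$ through $E[\nabla\mathcal E\,\nabla\log\pi_i^{\mathrm T}]$ and $E[\mathcal E\nabla^2\pi_i/\pi_i]$, both of which are $\lesssim A\sqrt m$. □

### B.3 From Error Bounds to Inference

Write $d_H^2(\pi_i,\pi_i')=\sum_y(\sqrt{\pi_i}-\sqrt{\pi_i'})^2$, where a prime denotes evaluation at $\theta'$.

**Lemma 3.** *Uniformly on $\Theta$:*

*(i) $\nabla\log\pi_i$ and $\nabla^2\log\pi_i$ have bounded moments of every order;*

*(ii) $E_\theta(\pi_i'/\pi_i-1)^2\le C\|\theta-\theta'\|^2$ whenever $\|\theta-\theta'\|\le c$;*

*(iii) $M^{-1}\sum_id_H^2(\pi_i,\pi_i')\ge c\min(1,\|\theta-\theta'\|^2)$.*

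*Proof.* Put $\bar U=\mu+w^{\mathrm T}\gamma+U$. The joint density of $(y,\bar U)$ is a normal density involving only $(\mu,\gamma,\sigma)$, times a Bernoulli product involving only $\beta$. For it, (i) and (ii) follow by direct calculation. They pass to $\pi_i$ by Jensen's inequality, since $\nabla^j\pi_i/\pi_i$ and $\pi_i'/\pi_i$ are conditional expectations of their joint counterparts.

For (iii) we use $|E'T-ET|\le d_H\,(2ET^2+2E'T^2)^{1/2}$ with two statistics $T$. Write $\beta'-\beta=\delta n$ with $\delta\ge0$ and $|n|=1$, and first take
$$T=m^{-3/2}\sum_{j,l}n^{\mathrm T}(x_j-x_l)\,y_j(1-y_l)\,e^{-x_j^{\mathrm T}\beta}.$$
With $q_j=P'(y_j=0\mid\bar U)$, symmetrization gives
$$E'[T\mid\bar U]=\frac{e^{\bar U}}{2m^{3/2}}\sum_{j,l}n^{\mathrm T}(x_j-x_l)\big(e^{\delta n^{\mathrm T}x_j}-e^{\delta n^{\mathrm T}x_l}\big)q_jq_l\asymp\sqrt m\,\delta\,e^{-|\bar U|},$$
by Assumption 3. Likewise $E[T\mid\bar U]=0$. Changing one response changes $T$ by $O(m^{-1/2})$, so the conditional variances are bounded. Hence $d_H\ge c\min(1,\sqrt m\delta)$.

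Next suppose $\beta'=\beta$. Let $g_0,g_1$ be the two normal densities of $\bar U$, and let $\epsilon_i$ be the distance between their pairs of means and standard deviations. The function $\chi(u)=(1-|u|)_+(g_1-g_0)(u)/\epsilon_i$ is uniformly Lipschitz. Since $\log(g_1/g_0)$ is a quadratic whose coefficient vector has norm of order $\epsilon_i$, we have $\int\chi\,(g_1-g_0)\ge c\epsilon_i$.

Let $\bar p(u)=E[S/m_i\mid\bar U=u]$, and take $T=\chi\{\bar p^{-1}(S/m_i)\}$, with $\chi(\pm\infty)=0$. Then $T$ is bounded and $E[T\mid\bar U]=\chi(\bar U)+O(m^{-1/2})$. As $\int|g_1-g_0|\le C\epsilon_i$, this gives $d_H\ge c\epsilon_i$.

For general $\beta'$, part (ii) and the triangle inequality give $d_H\ge c\epsilon_i-C\sqrt m\delta$. Combining the two lower bounds gives $d_H\ge c\min(1,\epsilon_i+\sqrt m\delta)$. The $\epsilon_i$ are bounded, so averaging and Assumption 3 prove (iii). □

It follows that the average information $\mathcal I(\theta)$, in the scaled coordinates, is Lipschitz and has eigenvalues bounded above and away from zero.

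**Lemma 4.** *Suppose the rules are admissible, have some fixed positive resolution on $\Theta$, and have resolution $\lambda>1$ on an open ball $\mathcal O\subset\Theta$. Let the true value $\theta_0$ range over a compact subset of $\mathcal O$. Put $\xi=M^{-1/2}\nabla\log\pi(y;\theta_0)$ and $\mathcal B=M^{-1}\sum_iE\nabla r_i(\theta_0)$. Then*
$$\sqrt M(\widetilde\vartheta-\vartheta_0)=\{\mathcal I(\theta_0)+o_p(1)\}^{-1}\{\xi+\sqrt M\mathcal B+o_p(1)\},$$
*and $\mathrm{LR}(\theta_0)$ and $\mathrm{Wald}(\theta_0)$ both equal $\{1+o_p(1)\}M(\widetilde\vartheta-\vartheta_0)^{\mathrm T}\mathcal I(\theta_0)(\widetilde\vartheta-\vartheta_0)$. If also $\lambda>a/2$, the rule is valid at every point of $\mathcal O$.*

*Proof.* By Lemma 2(i), $d_H^2(\widetilde\pi_i,\pi_i)\le-Er_i$ is $o(1)$ on $\Theta$ and $o(1/m)$ on $\mathcal O$. Let $\|\theta-\theta_0\|\ge m^{-1/2}$. Lemma 3(iii) and the triangle inequality, applied separately inside and outside $\mathcal O$, give $\sum_id_H^2\{\widetilde\pi_i(\theta),\pi_i(\theta_0)\}\ge cM/m$. Since each $\widetilde\pi_i$ is a probability mass function,
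$$E\{\widetilde\pi(y;\theta)/\pi(y;\theta_0)\}^{1/2}=\prod_i(1-d_H^2/2)\le e^{-cM/(2m)}.$$
Apply Markov's inequality on a net of polynomial size, and use the crude derivative bounds between net points. With probability tending to one, $\log\{\widetilde\pi(y;\theta)/\pi(y;\theta_0)\}\le-c'M/m$ for all such $\theta$. By Lemma 2(i), $\sum_ir_i(\theta_0)=o_p(M/m)$. Thus $\|\widetilde\theta-\theta_0\|<m^{-1/2}$ with probability tending to one.

For $\theta$ in this ball, put $X_i=\nabla^2\log\widetilde\pi_i(\theta)$. Under $\theta$, Lemmas 2 and 3 give $M^{-1}\sum_iEX_i=-\mathcal I(\theta)+o(1)$. They also show that each moment norm of $X_i$ is at most $C+m^{1+o(1)}A=o(\sqrt m)$. By Lemma 3(ii) and the Cauchy–Schwarz inequality, passing to $\theta_0$ changes the mean by $o(1)$ and preserves these moment bounds.

The Marcinkiewicz–Zygmund inequality bounds each moment norm of $M^{-1}\sum_i(X_i-EX_i)$ by $C\sqrt{m/M}\le m^{-c}$. A high moment and another polynomial net show that $M^{-1}\nabla^2\log\widetilde\pi=-\mathcal I(\theta_0)+o_p(1)$ uniformly on the ball.

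The variance of $M^{-1/2}\sum_i\nabla r_i(\theta_0)$ is $\lesssim mA^2$, and so tends to zero. Taylor expansion gives the stated formulas.

If $\lambda>a/2$, then $\sqrt M\mathcal B\to0$ by Lemma 2(iii). The same expansion holds for $\widehat\theta$, by taking $Q=\Phi$. Lyapunov's theorem gives $\mathcal I^{-1/2}\xi\to N(0,I)$ in law, and validity follows. □

### B.4 Proof of Theorem 2

**Admissibility.** We show that GQ is admissible with $\omega=2\sqrt k$ when $k/m\to\infty$. By the Gauss remainder formula, the even moments of $Q$ do not exceed those of $\Phi$, so $\int e^{z^2/4}\mathrm dQ\le\sqrt2$.

Let $\mathcal K(z)=\int(z-x)^{-1}(Q-\Phi)(\mathrm dx)$. Cauchy's formula gives
$$(Q-\Phi)F=\frac1{2\pi\mathrm i}\Big(\int_{\mathbb R-\mathrm it}-\int_{\mathbb R+\mathrm it}\Big)\mathcal KF\,\mathrm dz.\tag{14}$$
For any polynomial $P$ of degree at most $2k$, exactness of the rule gives
$$P(z)\mathcal K(z)=\int\frac{P(x)}{z-x}\,(Q-\Phi)(\mathrm dx).$$
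Take $P(z)=z^n$ with $n=2\lfloor\log^2m/8\rfloor$. Then $|\mathcal K(z)|\le2n^{n/2}/(t|z|^n)$, so the region $|\operatorname{Re}z|>\log m$ contributes at most $e^{-c\log^2m}\sup|F|$ to (14).

Next take $P$ to be the Hermite polynomial $\mathrm{He}_k$, which vanishes at the nodes. Put $\Gamma(z)=\int_0^\infty s^ke^{-s^2/2+\mathrm isz}\,\mathrm ds$. The Fourier transform of $\mathrm{He}_k\phi$ is $(-\mathrm is)^ke^{-s^2/2}$. Hence, for $\operatorname{Im}z>0$,
$$\int\frac{\mathrm{He}_k(x)\phi(x)}{z-x}\,\mathrm dx=(-\mathrm i)^{k+1}\Gamma(z),\qquad \mathrm{He}_k(z)\phi(z)=\frac{(-\mathrm i)^k}{2\pi}\{\Gamma(z)+(-1)^k\Gamma(-z)\}.$$
It follows that
$$\mathcal K(z)=2\pi\mathrm i\,\phi(z)\,\frac{\Gamma(z)}{\Gamma(z)+(-1)^k\Gamma(-z)}.$$

Let $|z|\le2\log k$, and substitute $s=\sqrt k+w$ in $\Gamma$. Up to a constant, $k\log s-s^2/2$ is at most $-w^2/2$ for real $w$, and equals $-w^2+o(1)$ for complex $|w|\le2\log^2k$. Discard $|w|>\log^2k$ and shift the remaining contour by $\mathrm iz/2$. This gives $\Gamma(z)\sim\Gamma(0)e^{\mathrm i\sqrt kz-z^2/4}$ uniformly. Since $t\sqrt k\to\infty$,
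$$\mathcal K(z)\sim2\pi\mathrm i(-1)^k\phi(z)e^{2\mathrm i\sqrt kz}\qquad(\operatorname{Im}z=t,\ |\operatorname{Re}z|\le\log m).\tag{15}$$
The lower line follows by conjugation. This proves (10).

**(a)** GQ has resolution $4k/\{\kappa(\theta)\log m\}$ at $\theta$, and $\log\kappa(\theta)$ is uniformly Lipschitz. So the resolution is bounded below on $\Theta$, and near $\theta^*$ it exceeds a fixed $\lambda>\max(1,a/2)$. Lemma 4 applies.

**(d)** Vary $\sigma$ in a short interval $[\sigma^*,\sigma_1]$, keeping the other parameters fixed. Put $\lambda(\sigma)=\lambda\sigma^{*2}/\sigma^2$ and $G(\sigma)=M^{-1}\sum_iE\psi_i$. We claim that, uniformly,
$$G(\sigma)=m^{-\lambda(\sigma)+o(1)}.\tag{16}$$
The upper bound is Lemma 2(i). For the lower bound, apply (14) to $e^{-H}$ with $z_0=\hat z$ bounded and $t=2\sqrt k/\kappa_i(\hat z)$. Equations (11) and (15) give
$$\mathcal E=2(-1)^{k+1}e^{-2k/\kappa_i(\hat z)}\{\cos(2\sqrt k\,\hat z)+o(1)\}.$$

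Fix $\varepsilon'>0$. By Assumption 4 and $|J'|\le J$, a positive fraction of groups have $\kappa_i\ge(1-\varepsilon')\kappa$ on a bounded interval of fixed length. As $\hat z$ ranges over it, the values of $s$ at which the cosine is at least $1/2$ include intervals of length of order $\sqrt{m/\log m}$, with total length of order $m$. By (3), they have probability at least $c$. Since $\psi\sim\mathcal E^2/2$ there and $\varepsilon'$ is arbitrary, (16) follows.

The sum $\sum_ir_i$ has mean $-MG$ and variance $\lesssim MG$. Chebyshev's inequality gives (d).

**(c)** Choose $\sigma_1$ with $\lambda(\sigma_1)>1$. By (16) and the mean value theorem, some $\sigma\in[\sigma^*,\sigma_1]$ has $G'(\sigma)\ge c_1G(\sigma)\log m$. Take this as the true value. Differentiating $G=-M^{-1}\sum_iEr_i$ and using Lemma 2(ii) gives, up to a negligible term,
$$G'=-\mathcal B_\sigma+M^{-1}\sum_iE[\psi_i\,\partial_\sigma\log\pi_i].$$
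Here $\partial_\sigma\log\pi_i=E[(Z^2-1)/\sigma\mid y_i]$. Split the last expectation according to whether $Z^2\le\varepsilon'\log m$. Lemma 1 and (16) bound the last term above by
$$C\varepsilon'G\log m+Gm^{-\varepsilon'/2+o(1)}.$$
For small $\varepsilon'$, this gives $\mathcal B_\sigma\le-c_1G\log m/2$. Therefore $\sqrt M|\mathcal B|\ge m^{a/2-\lambda+o(1)}\to\infty$. Lemma 4 proves (c).

**(b)** It suffices to treat subsequences on which $4k/(\kappa\log m)\to\lambda$. If $\lambda>1$, then $\lambda<a/2$ and (c) applies. Otherwise, increase $\sigma^*$ slightly within the given neighbourhood, so that $\lambda<1$.

The function $\mathrm{He}_k(z)e^{-z^2/4}$ solves $y''+(k+\frac12-z^2/4)y=0$. By Sturm's comparison theorem, the nodes are at least $\pi/\sqrt{k+1/2}$ apart on the $z$ scale.

In a positive fraction of groups, consider the interval on which $\kappa_i\ge(1-\varepsilon')\kappa$. At tolerance $\varepsilon'$, each node covers a part of it of length at most $2(1+\varepsilon')\pi/\sqrt{(1-\varepsilon')\kappa\log m}$. The covered fraction is therefore at most $(1+\varepsilon')\sqrt{\lambda/(1-\varepsilon')}+o(1)$, which is below one for small $\varepsilon'$. Assumption 2 holds by Chebyshev's inequality, so Theorem 1(a) gives collapse. □

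### B.5 Proof of Theorem 3

**(a)** We have $\Omega_1r_1=2\pi$, $V\asymp\sqrt m$ and $V-V_K\le C\sqrt m\,e^{-K/2}$. Apply Theorem 1(b) with $K$ large.

**Admissibility in (b) and (c).** The rule in (c) is (2) with $\alpha(z)=2N(\arctan z+\pi/2)+\pi$. In both cases $\alpha'$ is holomorphic with positive real part in a fixed strip. For (b), this uses $|\arg b''(u)|\le|\operatorname{Im}u|$. In that strip $|\alpha'(z)|\le C\alpha'(x)$ whenever $x$ is real and $|z-x|\le1$. By Cauchy's estimate,
$$|\operatorname{Im}\alpha(x\pm\mathrm it)|=t\alpha'(x)\{1+O(t^2)\},$$
and $t^3\alpha'(x)=o(1)$ for $t\le m^{-2/5}$.

Let $Q^0$ have weights $2\pi\phi(z_l)/\alpha'(z_l)$. The zeros of $e^{\mathrm i\alpha}-1$ in the strip are exactly the $z_l$, so the residue theorem gives
$$(Q^0-\Phi)F=\int_{\mathbb R+\mathrm it}\frac{F\phi}{e^{-\mathrm i\alpha}-1}\,\mathrm dz+\int_{\mathbb R-\mathrm it}\frac{F\phi}{e^{\mathrm i\alpha}-1}\,\mathrm dz.$$
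This is (10) for $Q^0$, with $\omega=\alpha'$. Taking $F=1$ and $t=m^{-2/5}$ shows that $Q^0$ has mass $1+O(e^{-c\log^2m})$, so normalization preserves (10). There are fewer than $m$ nodes, each of weight at most $C(1+z_l^2)\phi(z_l)$, so the moment condition also holds.

**Resolution.** Uniformly on $\Theta$, $\kappa_i(z)\le Cme^{-c|z|}$. Thus the rule in (c) has resolution greater than $\max(1,a/2)$ throughout $\Theta$ when its constant is large. The rule in (b) has a fixed positive resolution there.

For (b), the term $\tau\sqrt m/(1+z^2)$ exceeds $\sqrt{\kappa_i(z;\theta)}$ outside a fixed interval. Inside that interval, $\kappa_i(z;\theta)/\kappa_i(z;\theta^*)\to1$ uniformly as $\theta\to\theta^*$. The resolution near $\theta^*$ is therefore arbitrarily close to $\lambda$. Lemma 4 gives validity in both cases.

Finally, the rule in (b) has
$$\bar N\le1+\frac1{2\pi M}\sum_i\int\alpha_i'(z)\,\mathrm dz=1+\frac{\sqrt{\lambda\log m}}{2\pi}\,(V+\pi\tau\sqrt m).$$
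Choose $\lambda$ close to $\max(1,a/2)$ and $\tau$ small. □
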